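# How Much Memorization Can an Inference-Time Knowledge Base Remove? A Characterization for Independent Subpopulations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kang et al. showed that, on a noiseless string-prediction task, a Knowledge Base (KB) of $K$ documents lowers the necessary memorization from $\Omega(d)$ to $O(\log K)$ bits per $d$-bit example. We determine what happens on other tasks. We consider any finite task made of i.i.d., equally likely subpopulations, whose documents are shuffled among random distractors and are available only at inference time. With unrestricted computation, we characterize the optimal trade-off between accuracy and memorization by a formula about a single subpopulation. The formula is exact up to a small additive error in accuracy and a factor in one likelihood threshold. That factor depends only on the error and on the number of documents per subpopulation. The result covers arbitrary questions that name their subpopulation, with several mutually independent documents each, and classification of unnamed examples, with one document each.

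The logarithmic saving is not general. When each subpopulation supplies one binary example with independent features and a perfect document, $\tilde O(\sqrt d)$ bits per example always suffice to come within any fixed margin of the best KB-free accuracy. This is tight up to logarithmic factors. Over large vocabularies, there are tasks on which a perfect KB saves only a vanishing fraction of the memorization.

## 1 Introduction

Learning from rare examples can force a model to store details that are irrelevant to the task. Brown et al. [2] gave tasks with $N$ subpopulations and $d$-bit examples on which every near-optimal learner retains $\Omega(Nd)$ such bits. This obstructs both small models and private ones.

Retrieval offers a possible way out. To motivate their distillation method KARD, Kang et al. [1] placed the reference strings of one of these tasks in an unordered KB of size $K$. The learner then keeps only a short prefix of each example, which later serves as a search key. Memorization falls to $O(N\log K)$ bits.

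That argument needs examples to be verbatim excerpts of documents. Usually an example mixes documented facts with incidental details, and the learner cannot tell them apart. A question may also depend on several documents, or fail to say which entity it concerns. This leads to our question: *"For a given task, how much must a model still memorize once it can consult a knowledge base?"*

We answer it for independent subpopulations and a KB that the learner does not see, as in the theorem of [1]. We show that one simple design is essentially optimal. It compresses each subpopulation's data separately into a record, and retrieves with the record and the question together. It charges about $\log K$ bits of evidence for each retrieved document.

Our contributions, all in the setting of Section 3.2, are the following.

- We characterize the whole accuracy–memorization curve, for questions that name their subpopulation (Theorem 1) and for classification (Theorem 2). The bounds are non-asymptotic and hold for any number of distractors, including none. With perfect documents, they also control model size (Proposition 3).
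- We prove a square-root law for single binary examples with independent features. A perfect KB always brings memorization down to $\tilde O(\sqrt d)$ bits per example (Theorem 4), and hypercube clusters require order $\sqrt d$ (Theorem 5).
- We give large-vocabulary tasks on which the optimal memorization is asymptotically the same with and without a perfect KB, even though the question retrieves the correct document (Theorem 6).

## 2 Related Works

**Necessity of Memorization.** Brown et al. [2] introduced the framework and the hypercube task that we use. Feldman, Kornowski and Lyu [3] and Feldman, Lyu and Talwar [4] derive memorization lower bounds from strong data processing inequalities. We use their method to evaluate our formula on subcubes. Xu [5] finds the exact trade-off for binary identification near capacity. These results concern prediction without a KB. The KB-free value in Theorem 5 is included for comparison, and we do not claim it as new.

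**Theory of Knowledge-Augmented Models.** The closest result is Theorem 2 of Kang et al. [1], an upper bound for one task. Houliston et al. [6] show that a transformer can recall arbitrarily many facts from a database that is queried by the names in the question. In [1] and here, the correspondence between subpopulations and documents must itself be learned.

**Compression and Identification.** Our cost function appears in Wyner–Ziv coding [7]. Identification from separately compressed records is studied in [8, 9], and for general sources in [10]. Matching uncompressed databases is studied in [11]. We allow joint compression, and our decoder holds a shuffled database. We borrow the threshold converse of Verdú and Han [12]. Our treatment of several documents draws on multiple-access resolvability [13] and on decoding a subset of the senders [14].

## 3 Motivation: Memorization Beyond Verbatim Documents

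### 3.1 Background on Exact Reference Strings

Suppose that each subpopulation has a uniformly random string, which serves as both its example and its document. The first $m$ bits of the example match a given wrong document with probability $2^{-m}$. Hence $m=\log(K/\eta)$ bits locate the right document with probability at least $1-\eta$. This is the mechanism of [1].

Now suppose that only an unknown $\rho$ fraction of the example's bits appears in the document. A prefix must then be about $1/\rho$ times longer to serve as a key. To learn whether a better encoding exists, we need a converse that applies to every learner.

### 3.2 General Tasks with Knowledge-Augmentation

Task variables and models take finitely many values. Logarithms are base two, and $p$ denotes the distribution indicated by its arguments.

**Task.** A task is a distribution of $(\theta,X,C,Z,Y)$.

- $\theta$ is the latent description of a subpopulation.
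- $X$ is all of its training data, which may include several examples and rationales.
- $C=(C^1,\dots,C^k)$ are its documents. They are functions of $\theta$ and are mutually independent. Noise in the documents can be made part of $\theta$.
- $(Z,Y)$ is a question and its answer. This pair is independent of $X$ given $\theta$.

We call the documents *perfect* if they determine $\theta$. Draw $N$ independent copies of the task, and write $P=(\theta_1,\dots,\theta_N)$ and $\mathbf X=(X_1,\dots,X_N)$.

**Knowledge Base.** The KB $S$ has $k$ shelves. Shelf $i$ holds $C^i_1,\dots,C^i_N$ and $R\ge0$ distractors, which are fresh independent copies of $C^i$. Each shelf is shuffled uniformly and independently. Put $K=N+R$. For $k=1$ this is the unordered KB of [1]. Taking $C$ constant removes the KB.

**Learning and Inference.** A randomized learner outputs $M=\mathcal A(\mathbf X)$ without seeing $S$. Its *memorization* is $I(\mathbf X;M\mid P)$. An inference algorithm $\varphi$ receives $M$, $S$ and a question about a uniformly random subpopulation $J$. Both algorithms know the task distribution and have unrestricted computation. We consider two kinds of question, corresponding to the two task families of [2].

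- For a **named** question, $\varphi$ receives $(J,Z_J)$ and must output $Y_J$.
- For an **anonymous** question, $\varphi$ receives $Z_J$ and must output $J$. Here we take $k=1$.

Let $\mathrm{acc}(b)$ be the supremum of the success probability over all pairs $(\mathcal A,\varphi)$ with memorization at most $Nb$.

## 4 Optimal Knowledge-Augmented Learning

A *record* is a random variable $U$ produced from $X$ alone by a randomized map. Its *cost* is $I(U;X\mid\theta)$. For $\eta\in(0,1)$, set
$$\Gamma=16^k\,\eta^{-7}.$$

### 4.1 Answering Named Questions

**Retrieving a Set of Documents.** For $T\subseteq[k]$, let $C_T=(C^i)_{i\in T}$ and
$$\ell_T=\frac{p(U,Z\mid C_T)}{p(U,Z)},\qquad \ell_\emptyset=1.$$
For $t>0$, define
$$T_t=\arg\max_{T\subseteq[k]}\ \ell_T\,t^{-|T|},\qquad O_t=(T_t,C_{T_t}),\tag{1}$$
with ties broken by a fixed order on subsets. Thus $O_t$ reveals the documents that best explain the record and the question, at a price of $\log t$ bits each. The best accuracy obtainable from this information is
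$$\Psi(b,t)=\sup_{U:\ I(U;X\mid\theta)\le b}\ \mathbb E\max_y\Pr[Y=y\mid U,Z,O_t].$$

**Theorem 1.** *For every task of Section 3.2 with named questions, all $N\ge1$, $R\ge0$, $b\ge0$ and $\eta\in(0,1)$,*
$$\Psi(b,\Gamma K)-\eta\ \le\ \mathrm{acc}(b)\ \le\ \Psi(b,K/\Gamma)+4\eta.$$
*The lower bound uses separately encoded records and maximizes the score in (1) over the KB.*

The two sides differ by $O(k+\log(1/\eta))$ bits in the price per document. This gap does not depend on the dimension, the alphabets, $N$ or $R$. The proof is in **Appendix A.2**.

In the example of Section 3.1, an $m$-bit prefix gives $\ell_{\{1\}}=2^m$ when the question is independent of the string. This recovers the $O(\log K)$ bound.

### 4.2 Answering Anonymous Questions

An anonymous question must be linked to a record, either directly or through a document. Define
$$\ell_{UZ}=\frac{p(U,Z)}{p(U)p(Z)},\quad \ell_{UC}=\frac{p(U\mid C)}{p(U)},\quad \ell_{ZC}=\frac{p(Z\mid C)}{p(Z)},\quad \ell_{UZC}=\frac{p(U,Z\mid C)}{p(U)p(Z)},$$
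and
$$\Lambda(U,Z,C)=\max\left\{\ell_{UZ},\ \frac{\ell_{UZC}}{\max\{K,\ell_{UC},\ell_{ZC}\}}\right\}.\tag{2}$$
The denominator accounts for three ways in which a wrong record can look right. It can be paired with an unrelated document, with its own document, or with the question's document. Let
$$\Phi(b,t)=\sup_{U:\ I(U;X\mid\theta)\le b}\Pr[\Lambda>t].$$

**Theorem 2.** *For every task of Section 3.2 with anonymous questions and $k=1$, all $N\ge1$, $R\ge0$, $b\ge0$ and $\eta\in(0,1)$,*
$$\Phi(b,\Gamma N)-\eta\ \le\ \mathrm{acc}(b)\ \le\ \Phi(b,N/\Gamma)+5\eta.$$

The proof is in **Appendix A.3**. In both $\Psi$ and $\Phi$, the cost and the objective are averages over $u$ of functions of the posterior $p(x\mid u)$. By Carathéodory's theorem, records with $|\mathcal X|+2$ values suffice, where $\mathcal X$ is the alphabet of $X$. The dimension of the optimization therefore does not grow with $N$ or $K$.

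**Idea of the Converse.** A standard direct-sum argument isolates one subpopulation by revealing all the others. When $R=0$, this also reveals the remaining document by elimination, and the retrieval problem disappears.

We first add a small number of artificial distractors and give their locations to the decoder. These locations carry much less than one bit per subpopulation. By the chain rule, for a typical subpopulation they can be resampled with little effect on the test. After this resampling, we can reveal the other subpopulations and still leave the correct document hidden among $\Omega_{k,\eta}(K)$ candidates.

### 4.3 From Memorization to Model Size

A model of $L$ bits has memorization at most $L$. With perfect documents there is a converse, up to the cost of one pointer per document and a factor $1/\eta$.

**Proposition 3.** *Suppose that the documents are perfect and $\eta\in(0,1)$. Any pair $(\mathcal A,\varphi)$ with memorization at most $Nb$ can be replaced, at a loss of at most $2\eta$ in accuracy, by a pair whose model has at most*
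$$\frac{N(b+k\log K)+1}{\eta}+\log\frac1\eta+1$$
*bits.*

This is an application of one-shot compression [15, 16]. A proof is in **Appendix A.4**.

## 5 Applications

### 5.1 Task Setting

In this section each subpopulation has one training example and one perfect document $C=\theta$.

**Independent Binary Features.** Let $\theta\in[0,1]^d$ have independent coordinates with arbitrary finitely supported laws. Given $\theta$, the training example $X$ and a fresh example $X'$ consist of independent bits with means $\theta^i$. A named pair $(Z,Y)$ is any randomized function of $X'$, such as a random prefix and its next bit. An anonymous question is $Z=X'$.

**Subcube Clusters.** An example has $d$ tokens of $w$ bits each. Each position independently joins a set $Q$ with probability $\rho$. The latent $\theta$ consists of $Q$ and a uniformly random token at each position of $Q$. The strings $X$ and $Z$ agree with $\theta$ on $Q$, and are independent and uniform elsewhere. Questions are anonymous. For $w=1$ these are the hypercube clusters of [2].

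**Measure.** For fixed $\alpha\in(0,1)$, let $b^*=\inf\{b:\mathrm{acc}(b)\ge\alpha\}$. Let $b_0^*$ be the same quantity without a KB.

### 5.2 Results

**Theorem 4 (square-root law).** *Consider any task with independent binary features as above, and let $\eta\in(0,1)$. Let $\mathrm{acc}_0$ be the best accuracy with no KB and unlimited memorization. Then $\mathrm{acc}(b)\ge\mathrm{acc}_0-4\eta$ for*
$$b=\frac{2\sqrt d}{\eta}\Big(18\ln\frac K\eta+1\Big)\log(ed)+1.$$
*The learner stores a fixed subset of the coordinates of each example.*

The benchmark $\mathrm{acc}_0$ is the one used in [1]. The next theorem shows that the exponent $1/2$ cannot be lowered.

**Theorem 5 (binary subcubes).** *Let $w=1$, $N\to\infty$, $\rho\to0$ and $\rho^2d/\log N\to\infty$. Assume that $|\log K-\rho d|/\sqrt{\rho d}\to\infty$. Put*
$$b_1=\frac{\log N}{\rho^2},\qquad b_2=\frac{\log N+(\log K-\rho d)_+}{\rho}.$$
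*Then $b_0^*=(\alpha+o(1))\,b_1$, and*
$$\frac{\alpha-o(1)}{1/b_1+1/b_2}\ \le\ b^*\ \le\ (\alpha+o(1))\min\{b_1,b_2\}.$$
*In particular, if $\log K\le\rho d/2$, then $b^*=(\alpha+o(1))(\log N)/\rho$.*

For a large vocabulary, even the square-root saving disappears.

**Theorem 6 (no saving).** *Consider subcube clusters with $\rho\to0$, $\log d=o(w)$, $w=o(\log N)$ and $\log N\le\kappa\rho dw$, where $\kappa<1$ is constant. For any number of distractors,*
$$b^*=(1-o(1))\,b_0^*=(\alpha+o(1))\frac{\log N}{\rho}.$$

The proofs are in **Appendices A.5 and A.6**.

### 5.3 Analysis

Table 1 compares three regimes. Its second and third rows omit factors of $1+o(1)$.

**Table 1: Memorized bits per example.**

| Task | No KB | Perfect KB, $R=0$ |
|---|---|---|
| Reference strings [1, 2] | $\Omega(d)$ | $O(\log N)$ |
| Subcubes, $w=1$, $N=d$, $\rho=(\log d)/\sqrt d$ | $\alpha d/\log d$ | $\alpha\sqrt d$ |
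| Subcubes, $w\sim\log^2d$, $\rho=(\log d)/d$, $N=\lfloor2^{\kappa\rho dw}\rfloor$ | $\alpha\kappa dw$ | $\alpha\kappa dw$ |

**The Size of the Knowledge Base.** In the second row, memorization stays at $(\alpha+o(1))\sqrt d$ whenever $\log K\le\frac12\sqrt d\log d$. Once $\log K\ge2\sqrt d\log d$, it returns to its KB-free value. Distractors are thus asymptotically free over a wide range, and eventually erase the whole benefit.

**Nearly Complete Memorization.** In the third row, $H(X\mid\theta)=(1-o(1))dw$. Every learner of accuracy $\alpha$ retains an $\alpha\kappa-o(1)$ fraction of all the irrelevant information in its training set. Both $\alpha$ and $\kappa$ can be arbitrarily close to one.

## 6 Discussion

### 6.1 Comparison to Question-Based Retrieval

The rule (1) queries with the record as well as the question. This parallels the observation in [1] that rationales make better queries than questions alone.

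The rule also scores documents jointly. Let $C^1,C^2$ be uniform strings and $X=C^1\oplus C^2$, and let the question be independent of them. An $m$-bit prefix of $X$ gives $\ell_{\{1\}}=\ell_{\{2\}}=1$ and $\ell_{\{1,2\}}=2^m$. The pair is retrieved once $m>2\log(\Gamma K)$, although each document alone is independent of the query.

### 6.2 Failure Case Analysis

The failure in Theorem 6 is not caused by poor retrieval. For $R=0$ we have $\ell_{ZC}=2^{w|Q|}\ge N^{1/\kappa-o(1)}$ with high probability, so the question finds its document. The expense lies in linking that document to a label. The learner must keep many tokens because it does not know which ones the document will contain.

Access to the KB during training removes this expense. By the same calculation, $X_j$ finds $\theta_j$ with probability $1-o(1)$, and the learner can store the document that it finds. By Fano's inequality, this model has entropy $o(N\log N)$ given $P$. On these tasks, retrieval during training, which KARD uses in practice, achieves a saving that retrieval at inference alone cannot.

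### 6.3 Limitations

Our results are information-theoretic, and the search over document tuples can take time of order $K^k$. We assume i.i.d. subpopulations, mutually independent documents, and distractors drawn from the document distribution. Theorem 2 treats identification of the subpopulation, not coarser labels. Theorem 4 is proved only for binary features and one example per subpopulation. We make no claim about what gradient training finds.

## 7 Conclusion

For independent subpopulations and an inference-time KB, the trade-off between accuracy and memorization reduces to a problem about one record. The remaining memorization is at most logarithmic for verbatim examples and $\tilde O(\sqrt d)$ for independent binary features with perfect documents. For some large-vocabulary tasks, it is asymptotically unchanged by a perfect KB.

# Appendix

## A Proofs

### A.1 Isolating One Subpopulation

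For distributions $p,q$, a sample $V\sim p$ and $a>0$,
$$\Pr[p(V)<\eta\,q(V)]\le\eta,\tag{3}$$
$$\Pr\Big[\log\frac{p(V)}{q(V)}>a\Big]\le\frac{D_{\rm KL}(p\|q)+1}{a}.\tag{4}$$
The first follows by summing over the event. The second is Markov's inequality for the positive part of the logarithm, since the negative part has mean at most $(\log e)/e<1$. Both also hold for conditional distributions.

Fix a learner with memorization at most $Nb$. Set
$$\delta=\eta^4/k^2,\qquad r=\max\{R,\lfloor\delta N\rfloor\},\qquad n=r+1,\qquad K^+=N+r.$$
Since $n\ge\delta N$ and $n\ge\delta r$,
$$n\ge\delta K^+/2\ge\delta K/2.\tag{5}$$

Insert $r-R$ fresh distractors into each shelf at uniformly random positions. Call the result $S^+$, and let $A$ list the sets of inserted positions. Then $S$ is a function of $(S^+,A)$.

Write $W_j=(C_j,Z_j,Y_j)$, and drop the subscript for subpopulation $J$. Let
$$U=(J,M,W_{-J}),$$
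and let $B$ be $S^+$ with the documents of all subpopulations other than $J$ deleted. Shelf $i$ of $B$ consists of $C^i$ and $n-1$ distractors in uniformly random order. These distractors and orders are independent of $(U,\theta,X,W)$.

**Lemma 7.**

*(i) $U$ is a record of $X$ with cost at most $b$.*

*(ii) There is a variable $A'$ such that $(S^+,A')$ is independent of $W$ given $(U,B)$, and the laws of $(J,M,S^+,A,W)$ and $(J,M,S^+,A',W)$ are within total variation distance $\eta$.*

*Proof.* (i) The variable $U$ is computed from $X$, the index $J$, the other subpopulations and the learner's coins. The last three are jointly independent of $(\theta,X,W)$, so $U$ is a record. For each $j$,
$$I(X_j;M,W_{-j}\mid\theta_j)\le I(X_j;M,W_{-j},\theta_{-j}\mid\theta_j)=I(X_j;M\mid P).$$
The equality holds because $\theta_{-j}$ is independent of $(\theta_j,X_j)$, and $W_{-j}$ is independent of $(\mathbf X,M)$ given $P$. The $X_j$ are independent given $P$, so
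$$\sum_jI(X_j;M\mid P)\le I(\mathbf X;M\mid P)\le Nb.$$
Averaging over $J$ proves (i).

(ii) We measure information in nats here. If $r=R$, then $H(A)=0$. Otherwise $1\le r\le\delta N$, and
$$H(A)\le k\ln\binom{2N}{r}\le k\delta N\ln\frac{2e}{\delta}\le2k\sqrt\delta\,N=2\eta^2N.$$
Let $L_j=(M,S^+,W_1,\dots,W_{j-1})$. The chain rule gives $\sum_jI(A;W_j\mid L_j)\le H(A)$.

When $J=j$, sample $A'$ with fresh randomness from the law of $A$ given $L_j$. The divergence of $(L_j,W_j,A)$ from $(L_j,W_j,A')$ is $I(A;W_j\mid L_j)$. By Pinsker's and Jensen's inequalities, the total variation distance is at most $\sqrt{H(A)/(2N)}\le\eta$.

Finally, $S^+$ is generated from $(U,B)$ by inserting the documents in $W_{-J}$ at uniformly random positions. The variable $A'$ is generated from $(U,S^+)$. Neither step uses anything else about $W$. ∎

### A.2 Proof of Theorem 1

Write $V=(U,Z)$. Since the documents are independent, averaging $\ell_T$ over some of its documents under their prior gives the ratio $\ell$ of the remaining ones.

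**Achievability.** Take any record of cost at most $b$, and encode the subpopulations independently. The memorization is at most $Nb$. Let $t=\Gamma K$.

A *candidate* consists of a set $T$ and one entry from each shelf in $T$. The decoder scores it by $\ell_T\,t^{-|T|}$, evaluated at $V=(U_J,Z_J)$ and those entries. It takes the best candidate, breaking ties as in (1).

Condition on $(V,C_J)$, and let $s\ge1$ be the best score among candidates that use only the true entries. Consider the candidates with true entries on shelves $E$ and other entries on shelves $F\ne\emptyset$. There are at most $K^{|F|}$ of them. Each has expected score $\ell_E\,t^{-|E|-|F|}\le s\,t^{-|F|}$.

There are at most $3^k$ pairs $(E,F)$, so the expected total score of all such candidates is at most $3^ks/\Gamma\le\eta s$. By Markov's inequality, the decoder recovers $O_t$ with probability at least $1-\eta$. It then outputs the most likely answer given $(V,O_t)$.

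**Converse.** Run $\varphi$ with $A'$ in place of $A$. By Lemma 7, this gives a randomized rule based on $(V,B)$ whose accuracy is lower by at most $\eta$. Let $t=K/\Gamma$ and $O=O_t$. It remains to show that every such rule has accuracy at most
$$\mathbb E\max_y\Pr[Y=y\mid V,O]+3\eta.\tag{6}$$

*Step 1: reduce the number of answers.* For each value of $(V,O)$, partition the answers into classes. An answer of posterior mass at least $\eta$ forms its own class. Group the others greedily into classes of mass in $[\eta,2\eta)$, with at most one lighter class left over. There are at most $m=2/\eta$ classes. Let $Y'$ be the index of the class of $Y$. Then
$$\max_y\Pr[Y'=y\mid V,O]\le\max_y\Pr[Y=y\mid V,O]+2\eta.\tag{7}$$

*Step 2: hide the unretrieved documents.* Form $B'$ from $B$ by replacing each shelf outside $T_t$ with $n$ fresh documents. Given $(V,O)$, the variable $B'$ is independent of $Y'$. We claim that
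$$d_{\rm TV}\big((V,O,Y',B),\,(V,O,Y',B')\big)\le\eta.\tag{8}$$

Fix $T$, a class index $y$, and $(v,c_T)$ of positive probability. For a tuple $c'$ of documents on $[k]\setminus T$, define
$$g(c')=\frac{\Pr[T_t=T,\ Y'=y,\ C_{[k]\setminus T}=c'\mid V=v,\ C_T=c_T]}{p(c')}\ \le\ \frac{\ell_{[k]}}{\ell_T}\,\mathbf 1[T_t=T].$$
Under the prior, $g$ has mean $\mu=\Pr[T_t=T,\,Y'=y\mid v,c_T]$.

For nonempty $F\subseteq[k]\setminus T$, let $g_F$ be the prior average of $g$ over the coordinates outside $F$. The event $T_t=T$ implies $\ell_{T\cup F}\le t^{|F|}\ell_T$, a condition that does not involve the averaged coordinates. Therefore
$$g_F\le\frac{\ell_{T\cup F}}{\ell_T}\,\mathbf 1\big[\ell_{T\cup F}\le t^{|F|}\ell_T\big]\le t^{|F|},\qquad\text{and so}\qquad \mathbb E g_F^2\le t^{|F|}\mu.$$

Given $(v,c_T)$, restrict to the event $\{T_t=T,\,Y'=y\}$ and consider the shelves outside $T$. Relative to fresh shelves, their density under $B$ is $\bar g$, the average of $g$ over all choices of one entry per shelf. Under $B'$ it is the constant $\mu$. The shelves in $T$ are conditionally independent of these and have the same law in both cases.

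Two uniform choices of positions coincide exactly on $F$ with probability at most $n^{-|F|}$. By (5),
$$t/n\le2k^2\eta^3/16^k\le1.$$
Hence, for fresh shelves,
$$\mathbb E\bar g=\mu,\qquad \operatorname{Var}\bar g\le\sum_{F\ne\emptyset}n^{-|F|}\,\mathbb E g_F^2\le2^k\frac tn\,\mu.$$
Now average over $(v,c_T)$ and sum over $(T,y)$. By Jensen's inequality and Cauchy–Schwarz, the distance in (8) is at most
$$\frac12\sqrt{\frac{2^kt}{n}}\ \sum_{T,y}\sqrt{\Pr[T_t=T,\,Y'=y]}\ \le\ 2^{k-1}\sqrt{\frac{mt}{n}}\ \le\ \frac{k\eta}{2^k}\ \le\ \eta.$$

*Step 3: conclude.* Together with $(V,O)$, a correct guess of $Y$ gives a correct guess of $Y'$. By (8), the latter has probability at most $\mathbb E\max_y\Pr[Y'=y\mid V,O]+\eta$. Now (7) gives (6). ∎

### A.3 Proof of Theorem 2

**Achievability.** Encode the subpopulations independently, and output the index $j$ that maximizes $\max_{c\in S}\Lambda(U_j,Z,c)$. The true index has score at least $\Lambda(U_J,Z,C_J)$.

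For $j\ne J$, the score is at most
$$\frac{p(U_j,Z)}{p(U_j)p(Z)}+\frac{p(U_j\mid Z,C_J)}{p(U_j)}+\frac{p(Z\mid U_j,C_j)}{p(Z)}+\frac1K\sum_{c}\frac{p(U_j,Z\mid c)}{p(U_j)p(Z)}.$$
Here $p$ is the law within one subpopulation, and the sum runs over entries other than those of $j$ and $J$. By independence across subpopulations, each of the four terms has mean at most one. So some wrong index has score above $\Gamma N$ with probability at most $4/\Gamma\le\eta$.

**Converse.** We may take $\varphi$ to be deterministic. Use the notation of Appendix A.1, with $\delta=\eta^4$. Define
$$\Omega=\{z:\varphi(z,M,S)=J\},\qquad \nu(z)=\frac{p(z)}2+\frac1{2K^+}\sum_{c\in S^+}p(z\mid c).$$
The decision regions are disjoint, and $J$ is independent of $(M,S^+,A)$. Thus $\mathbb E\,\nu(\Omega)\le1/N$, and the accuracy is at most
$$\eta+\Pr\big[Z\in\Omega,\ \nu(\Omega)\le1/(\eta N)\big].$$

Replace $A$ by $A'$, at a further cost of $\eta$. Given $(U,B,S^+,A')$, the new region and $\nu$ are fixed, while $Z$ has law $p(\cdot\mid U,B)$. In a region of $\nu$-mass at most $1/(\eta N)$, the points with $p(z\mid U,B)\le\eta^2N\nu(z)$ have probability at most $\eta$. So the accuracy is at most
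$$3\eta+\Pr\big[p(Z\mid U,B)>\eta^2N\,\nu(Z)\big].\tag{9}$$

Given $B$ alone, the position of the true document is uniform. Hence
$$p(u,z\mid B)=\frac1n\sum_{c\in B}p(u,z\mid c).$$
Apply Markov's inequality to the distractor terms, and apply (3) to $p(U\mid B)$. With probability at least $1-2\eta$,
$$p(U,Z\mid B)\le p(U)p(Z)\Big(\frac{\ell_{UZC}}n+\frac{\ell_{UZ}}\eta\Big),\qquad p(U\mid B)\ge p(U)\max\Big\{\eta,\frac{\ell_{UC}}n\Big\}.$$
We also have $\nu(Z)\ge\frac12p(Z)\max\{1,\ell_{ZC}/K^+\}$. On this event, (5) gives
$$\frac{p(Z\mid U,B)}{\nu(Z)}\le\frac{2\ell_{UZ}}{\eta^2}+\frac{2\ell_{UZC}}{\max\{\eta n,\ \ell_{UC},\ \eta n\,\ell_{ZC}/K^+\}}\le\frac{6\Lambda}{\eta^5}.$$
The event in (9) then implies $\Lambda>\eta^7N/6\ge N/\Gamma$. The accuracy is therefore at most $5\eta+\Pr[\Lambda>N/\Gamma]$, and $U$ has cost at most $b$ by Lemma 7. ∎

### A.4 Proof of Proposition 3

Since the documents are perfect, $H(P\mid S)\le kN\log K$. Also, $S$ is independent of $(\mathbf X,M)$ given $P$. Therefore
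$$I(\mathbf X;M\mid S)\le H(P\mid S)+I(\mathbf X;M\mid P)\le N(b+k\log K).$$
Let $\iota=\log\big(p(M\mid\mathbf X)/p(M\mid S)\big)$ and $a=(N(b+k\log K)+1)/\eta$. By (4), $\Pr[\iota>a]\le\eta$.

Assign to each possible model $m$ an independent standard exponential variable $E_m$ and an independent uniform hash of $\lceil a+\log(1/\eta)\rceil$ bits. The learner selects
$$M=\arg\min_mE_m/p(m\mid\mathbf X),$$
which has the correct law, and stores its hash. Among the models with that hash, the decoder selects the one minimizing $E_m/p(m\mid S)$.

Condition on $(\mathbf X,S,M)$. The winning value $\tau=E_M/p(M\mid\mathbf X)$ is standard exponential. For $m\ne M$, the variable $E_m-\tau p(m\mid\mathbf X)$ is standard exponential and independent of $\tau$. Given $\tau$, model $m$ therefore precedes $M$ in the decoder's order with probability at most $\tau2^\iota p(m\mid S)$.

The expected number of preceding models is thus at most $2^\iota$. When $\iota\le a$, one of them shares the hash of $M$ with probability at most $\eta$. So $M$ is recovered with probability at least $1-2\eta$. Finally, fix the exponentials and hashes to values for which the accuracy is at least its average. These values do not depend on the instance or the data. ∎

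### A.5 Proof of Theorem 4

Discard constant coordinates, and complement bits so that $p_i=\mathbb E\theta^i\le1/2$. Put
$$\Delta_i=\theta^i/p_i-1,\qquad \lambda_i=\mathbb E\min\{\Delta_i^2,|\Delta_i|\}\le2.$$

**Two Examples Are Related at Second Order.** Since $|\Delta_i|\le1/p_i$, we have $p_i\Delta_i^2\le\min\{\Delta_i^2,|\Delta_i|\}$. The correlation between $X^i$ and $X'^i$ is therefore $p_i\mathbb E\Delta_i^2/(1-p_i)\le2\lambda_i$. For two bits, the $\chi^2$ divergence from independence equals the squared correlation. Hence, in nats,
$$I(X^i;X'^i)\le4\lambda_i^2.\tag{10}$$

**An Example and Its Document Are Related at First Order.** For $\Delta\ge-1$, we have $(\sqrt{1+\Delta}-1)^2\ge\frac16\min\{\Delta^2,|\Delta|\}$. Keeping only the term $x=1$ in the squared Hellinger distance gives
$$\mathbb E\sum_{x\in\{0,1\}}\sqrt{p(x\mid\theta^i)\,p(x)}\le1-\frac{p_i}2\,\mathbb E\big(\sqrt{1+\Delta_i}-1\big)^2\le e^{-p_i\lambda_i/12}.\tag{11}$$

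**The Record.** Let $\tau=\eta/(2\sqrt d)$ and $G=18\ln(K/\eta)$. Call coordinate $i$ *strong* if $\lambda_i\ge\tau$.

If the strong coordinates have $\sum p_i\lambda_i<G$, let $\mathcal I$ contain all of them. Otherwise, choose a set $\mathcal I$ of strong coordinates with $G\le\sum_{\mathcal I}p_i\lambda_i\le G+1$. This is possible because each term is at most one. The record is $U=X_{\mathcal I}$.

In both cases $\sum_{\mathcal I}p_i\le(G+1)/\tau$. Also,
$$H(X^i)\le p_i\log(e/p_i)\le p_i\log(ed)+1/d.$$
So $H(U)\le(G+1)\log(ed)/\tau+1$, which is the stated budget.

**Case 1: all strong coordinates are kept because their sum is below $G$.** The decoder fills every missing coordinate with a fresh bit of mean $p_i$, and runs the optimal KB-free rule. In the law of $(\mathbf X,J,X'_J)$, this changes only the pairs $(X_J^i,X_J'^i)$ with $i\notin\mathcal I$, which become independent. By (10), the total divergence is at most $4d\tau^2=\eta^2$ nats. By Pinsker's inequality, the accuracy falls by at most $\eta$.

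**Case 2: the sum is at least $G$.** Let $\ell(x,\theta)=p(x_{\mathcal I}\mid\theta)/p(x_{\mathcal I})$. For a matched pair, (11) and independence give $\mathbb E\,\ell^{-1/2}\le e^{-G/12}$. Hence
$$\Pr[\ell\le K/\eta]\le\sqrt{K/\eta}\;e^{-G/12}\le\eta.$$
For an independent pair, $\mathbb E\,\ell=1$. So maximizing $\ell$ over one true candidate and at most $K$ unrelated candidates fails with probability at most $2\eta$.

For a named question, one search with $U_J$ recovers $\theta_J$. Given $\theta_J$, the training data carry no further information about $(Z,Y)$. The Bayes answer from $(\theta_J,Z)$ thus has accuracy at least $\mathrm{acc}_0$.

For an anonymous question, search first for the document using $Z$, and then for the record using that document. Both searches succeed with probability at least $1-4\eta$. ∎

### A.6 Proofs of Theorems 5 and 6

**Common Facts.** Since $C=\theta$, the record and the question are independent given $C$. Thus $\ell_{UZC}=\ell_{UC}\ell_{ZC}$, and (2) becomes
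$$\Lambda=\max\big\{\ell_{UZ},\ \min\{\ell_{UC},\ \ell_{ZC},\ \ell_{UC}\ell_{ZC}/K\}\big\},\qquad \ell_{ZC}=2^{w|Q|}.\tag{12}$$
Without a KB, $\Lambda=\ell_{UZ}$.

The tokens of $X$ are independent, and $Q$ is independent of $(X,U)$. By the chain rule,
$$I(U;\theta)=I(U;X_Q\mid Q)\le\rho\sum_iI(U;X^i\mid X^{<i})=\rho\,I(U;X).$$
Since $I(U;X)=I(U;\theta)+I(U;X\mid\theta)$, a record of cost at most $b$ satisfies
$$I(U;X)\le\frac b{1-\rho},\qquad I(U;\theta)\le\frac{\rho b}{1-\rho}.\tag{13}$$

For $w=1$, the strings $X$ and $Z$ are uniform, and their coordinate pairs are independent with correlation $\rho$. The strong data processing inequality ([17]; see also [3]) states that, for every $U$ generated from $X$,
$$I(U;Z)\le\rho^2\,I(U;X).\tag{14}$$

For the lower bounds, fix a small $\eta>0$. If $\mathrm{acc}(b)\ge\alpha$, Theorem 2 supplies a record of cost at most $b$ with
$$\Pr[\Lambda>N/\Gamma]\ge\alpha-6\eta.\tag{15}$$

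For the upper bounds, fix a small $\gamma>0$. Keep each record independently with probability $\alpha+\gamma$, and otherwise store a blank. This multiplies the cost by $\alpha+\gamma$ and leaves the likelihood ratios of kept records unchanged. At the end we let $\eta,\gamma\to0$.

**Theorem 5, Lower Bound.** Put $h=(\log K-\rho d)_+$. By Chebyshev's inequality and the assumption on $K$, with probability $1-o(1)$,
$$(\log K-|Q|)_+=(1+o(1))\,h.\tag{16}$$
On this event, (12) shows that $\Lambda>N/\Gamma$ requires
$$\log\ell_{UZ}>(1-o(1))\log N\qquad\text{or}\qquad\log\ell_{UC}>(1-o(1))(\log N+h).$$
Apply (4) to both events, and use (13)–(15). This gives
$$\alpha-6\eta-o(1)\le(1+o(1))\,b\,(1/b_1+1/b_2).$$
Without a KB only the first event occurs, and the term $1/b_2$ is absent.

**Theorem 5, Upper Bound.** By Theorem 2 with $\eta=\gamma/2$, it suffices to give records for which $\Lambda>\Gamma N$ with probability $1-o(1)$.

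First, let $U$ be a noisy copy of $X$ with coordinatewise correlation $\beta$, where $\beta^2\rho^2d=2(1+\gamma)\ln N$. Then $\beta\to0$, so the cost is at most
$$I(U;X)=(1+o(1))\frac{\beta^2d}{2\ln2}=(1+\gamma+o(1))\,b_1.$$
The variable $\log\ell_{UZ}$ is a sum of $d$ independent terms, each equal to $\log(1\pm\beta\rho)$ with probability $(1\pm\beta\rho)/2$. Its mean is $(1+\gamma+o(1))\log N$ and its variance is $O(\log N)$. Chebyshev's inequality gives the claim, and no KB is used.

Second, suppose that $b_2\le b_1$. Let $U$ be the first $m=\lceil(1+\gamma)b_2\rceil=o(d)$ bits of $X$. With probability $1-o(1)$,
$$\log\ell_{ZC}\ge\log\ell_{UC}=|Q\cap[m]|\ge(1+\gamma/2)(\log N+h).$$
Together with (12) and (16), this gives $\log\Lambda\ge(1+\gamma/2)\log N$. The cost is at most $m$.

The final assertion follows because $h=0$ and $b_2=\rho b_1=o(b_1)$ in that case. ∎

**Theorem 6, Lower Bound.** We have $\ell_{UZ}/\ell_{UC}=p(U\mid Z)/p(U\mid Z,C)$. By (3), this ratio exceeds $1/\eta$ with probability at most $\eta$. Then (12) and (15) give
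$$\Pr[\ell_{UC}>\eta N/\Gamma]\ge\alpha-7\eta.$$
By (4) and (13),
$$\frac{\rho b}{1-\rho}+1\ge(\alpha-7\eta)\log\frac{\eta N}\Gamma.$$
Hence $b^*\ge(\alpha-o(1))(\log N)/\rho$ for every $R$.

**Theorem 6, Upper Bound.** Let
$$m=\Big\lceil\frac{(1+2\gamma)\log N}{\rho w}\Big\rceil,\qquad s=\Big\lceil\frac{(1+\gamma)\log N}{w}\Big\rceil.$$
The assumptions give $\rho m\to\infty$, and $m\le d$ eventually if $\gamma$ is small enough. Store the first $m$ tokens of $X$. The decoder ignores the KB and looks for a kept record that agrees with $Z$ on at least $s$ tokens.

The true record, if kept, agrees on at least $|Q\cap[m]|$ tokens. This is at least $s$ with probability $1-o(1)$. The probability that some wrong record agrees on $s$ tokens is at most
$$N(d\,2^{-w})^s\le N\cdot2^{-(1+\gamma)(1-o(1))\log N}=o(1).$$
The accuracy is thus at least $\alpha+\gamma-o(1)$, at cost at most $(\alpha+\gamma)mw$. It follows that
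$$b^*\le b_0^*\le(\alpha+o(1))\frac{\log N}{\rho}.\qquad∎$$
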